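# Root-Exponential Kernel Identifiability for Stable Marked Point Processes with Bounded Adaptive Background

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence kernels describe how past events affect future ones, and they are usually learned by maximum likelihood. Zhu et al. (2022) analyze this estimator when the intensity lies between two constants. Their identifiability and misspecification bounds deteriorate exponentially in the volume $V$ of the time–mark domain. In this paper, we determine what two-sided intensity bounds can guarantee. For every point process obeying such bounds, the sum of a function $f$ over the events has variance at least $e^{-C\sqrt V}\|f\|_2^2$, and the order $\sqrt V$ is optimal. We deduce that, for bounded, non-negative, subcritical kernels with a known, bounded, history-dependent background, the worst-case identifiability and misspecification constants are $e^{-\Theta(\sqrt V)}$ and $e^{\Theta(\sqrt V)}$. The coefficients of $\sqrt V$ are determined within a factor $\sqrt2$. We also treat signed kernels of arbitrary size, with a constant background and an intensity that needs clipping with probability at most $e^{-A}$. For $12\log V\le A\le\sqrt V$, and perturbations whose supremum is at most $V$ times their $L^2$ norm, the optimal identifiability constant is $e^{-\Theta(V/A)}$.

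## 1 Introduction

Records of earthquakes, crimes and infections consist of event times together with marks such as location or type. A widely used model writes their intensity as a background rate plus a sum of influences $k(x',x)$ from earlier events $x'$. Since the fitted kernel is read as a description of the mechanism, it matters whether two kernels with almost equal likelihood must be close.

Zhu et al. (2022) address this question for non-stationary kernels on a domain of volume $V$, assuming that the intensity stays in $[c_1,c_2]$. Their Lemma E.1 bounds the loss in expected log-likelihood from using $k$ in place of the true kernel $k^*$:
$$
\mathbb E(\ell[k^*]-\ell[k])\ \ge\ \frac{c_1^2}{2c_2^2}\,e^{-(c_2-c_1)V}\,\|k-k^*\|_2^2. \tag{1}
$$
Their Theorem D.1 says that maximizing the expected likelihood over a misspecified family amplifies the squared approximation error by $O(Ve^{2(c_2-c_1)V})$.

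Two questions remain. First, the exponentials come from a worst-case comparison with a Poisson process, and it is unclear how much of them is needed. Second, with a constant background the assumption holds only for the zero kernel (Remark 2.1), so it must be relaxed before sharpness has a meaning. We study two relaxations. One places the bounds on a background that may react to the history, as when an intervention responds to past incidents. The other keeps the background constant and requires the bounds with high probability.

**Contribution.** We find the order of the optimal exponent in both cases.

- Under intensity bounds alone, the smallest normalized variance of a linear statistic is $e^{-\Theta(\sqrt V)}$ (Theorem 3.2). This replaces the exponential step in the proof of (1). We obtain the exact coefficient of $\sqrt V$ for sign-symmetric statistics.
- With a known bounded adaptive background and bounded, non-negative, subcritical kernels, both exponentials improve to root-exponentials, and no further (Theorem 3.4). Two rank-one kernels at distance bounded away from zero can require $e^{c\sqrt V}$ trajectories to distinguish.
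- With a constant background, signed kernels and failure probability $e^{-A}$, the exponent in (1) improves by a factor of order exactly $A$ (Theorem 3.6). This holds for $12\log V\le A\le\sqrt V$ and perturbations that are not too concentrated.

The three guarantees follow from one inequality, which limits the tail exponents of a linear statistic, integrated over all scales (Lemma 3.1).

**Related work.** The closest work is Zhu et al. (2022). Dong et al. (2023) develop their model with signed kernels, and Cheng et al. (2025) review the area.

Lower bounds on second moments of linear statistics also appear as Gram matrix conditions. Hansen et al. (2015) obtain one for Hawkes networks, with a constant exponentially small in the network size. Ost and Reynaud-Bouret (2020) study discrete-time chains with two-sided bounds on the transition probabilities. Miscouridou and Sulem (2026) prove posterior contraction for kernels from repeated trajectories on a fixed domain. Baars et al. (2026) control a Gram matrix by assuming that the off-diagonal covariance is positive semidefinite, which excludes the negative feedback studied here. We know of no earlier subexponential bound under intensity bounds alone.

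A process with bounded intensity is a continuous-time analogue of the sources of Santha and Vazirani (1986). Gurel-Gurevich et al. (2014) study the related problem of steering a martingale to a target. Our proofs use classical tools: exponential tilting, Poisson embedding (Brémaud and Massoulié, 1996) and the cluster representation (Hawkes and Oakes, 1974). Lemma 3.1 resembles Bode's (1945) sensitivity integral in form. Our extremal weights resemble the tapered nodes used in root-exponential rational approximation (Trefethen et al., 2021).

## 2 Setting

### 2.1 Background: Likelihood of a marked point process

Events $x=(t,m)$ lie in $\mathcal X=[0,T)\times\mathcal M$, where $\mathcal M\subset\mathbb R^d$ has finite positive measure. Put $V=|\mathcal M|T$. Multiplying time by $|\mathcal M|$ and dividing the mark measure by $|\mathcal M|$ preserves $dx$, so we take $|\mathcal M|=1$ and $T=V$. Fix $0<c_1<c_2$.

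Let $N$ be the counting measure of a trajectory, and write $N(f)=\int f\,dN$. Kernels are bounded measurable functions that vanish unless $t(x')<t(x)$. Their norms are taken on $\mathcal X^2$. The linear model and its log-likelihood are
$$
\lambda[k](x)=\mu+N(k(\cdot,x)),\qquad 
\ell[k]=\int\log\lambda[k]\,dN-\int\lambda[k]\,dx. \tag{2}
$$

The *likelihood gap* $\Delta(k^*,k)=\mathbb E_{k^*}(\ell[k^*]-\ell[k])$ is the Kullback–Leibler divergence between the two laws of one trajectory. Writing $\lambda^*$ and $\lambda$ for the two intensities, it equals $\mathbb E\int(\lambda^*\log(\lambda^*/\lambda)-\lambda^*+\lambda)\,dx$. If both intensities are at least $c_1$, Taylor's formula gives
$$
\mathbb E\int\frac{(\lambda-\lambda^*)^2}{2\max(\lambda,\lambda^*)}\,dx
\ \le\ \Delta(k^*,k)\ \le\ \frac1{2c_1}\,\mathbb E\int(\lambda-\lambda^*)^2\,dx. \tag{3}
$$

*Remark 2.1 (Almost sure bounds).* Suppose that $\mu$ is constant, and that the true intensity and $\lambda[k]$ lie in $[c_1,c_2]$ almost surely. Suppose $k(\cdot,x)\ge\epsilon>0$ on a set of positive measure. For every $n$, with positive probability the history before $x$ consists of exactly $n$ events, all in that set. This violates the upper bound when $n$ is large. Negative values are excluded in the same way, so $k=0$ almost everywhere.

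### 2.2 Poisson representation of a bounded intensity

Let $\Xi$ be a Polish space, and let $\nu$ be a measure on $\mathcal Y=[0,V)\times\Xi$ whose time marginal is at most Lebesgue measure. Let $\Pi$ be a Poisson process on $\mathcal Y\times[0,c_2]$ with intensity $\nu\otimes\mathrm{Leb}$. We call its last coordinate the height. Write $\Pi_c$ for the projection onto $\mathcal Y$ of the points of height at most $c$.

A *selection* is a point process $N$ such that $\Pi_{c_1}\le N\le\Pi_{c_2}$ and, for every $t$, the part of $N$ before time $t$ is a measurable function of the part of $\Pi$ before time $t$. Every process on $\mathcal X$ with conditional intensity in $[c_1,c_2]$ has the law of a selection with $\nu=dx$. One keeps a point at $x$ when its height is at most $\lambda(x)$ (Brémaud and Massoulié, 1996).

### 2.3 Rate constants

For $0<p<1$, $q=1-p$ and $u\ge0$, define
$$
g_p(u)=qc_2(1-e^{-u/q})-pc_1(e^{u/p}-1),\qquad \bar g(u)=\sup_p\,(g_p(u))_+ ,
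$$
$$
J=\int_0^\infty (g_{1/2}(u))_+\frac{du}u,\qquad 
\bar J=\int_0^\infty\bar g(u)\frac{du}u,\qquad 
\kappa=2\sqrt J,\qquad \bar\kappa=2\sqrt{\bar J}.
$$

**Lemma 2.1 (Comparison of the constants).** *We have $\kappa\le\bar\kappa\le\sqrt2\,\kappa$, and*
$$
(c_2-c_1)\sqrt{\frac2{c_1+c_2}}\ \le\ \kappa\ \le\ \bar\kappa\ \le\ (c_2-c_1)\sqrt{\frac{1+\log(c_2/c_1)}{c_1}}.
$$
*In particular, $\bar\kappa/\kappa\to1$ as $c_2/c_1\to1$.*

Below, $c$ and $C$ are positive constants that may change from line to line. They, and all $o(1)$ terms as $V\to\infty$, depend only on the fixed parameters of the statement. All proofs are in Appendix A.

## 3 Theoretical guarantees of MLE and their limits

By (2) and (3), the likelihood gap is governed by the linear statistics $N(f)$ with $f=(k-k^*)(\cdot,x)$. We first show that such a statistic cannot be tightly concentrated at many scales at once.

**Lemma 3.1 (Logarithmic integral of the tail).** *Fix $0<\varepsilon\le1/4$ and let $V$ be sufficiently large. Let $N$ be a selection, $\int f^2d\nu=1$ and $z\in\mathbb R$. Put*
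$$
Z=N(f)-z,\qquad I(s)=-\log\mathbb P(|Z|\ge e^{-s}).
$$
*Then either $\mathbb EZ^2\ge c$, or there is a set $E$ of Lebesgue measure at most $6\log V$ such that*
$$
\int_{(0,\infty)\setminus E}(I(s)-C)_+\,ds\ \le\ (1+3\varepsilon)\bar JV. \tag{4}
$$

Informally, only events with weight comparable to $e^{-s}$ help to steer the sum to accuracy $e^{-s}$. The volume $V$ must therefore be shared among the scales. A variance of $e^{-2L}$ forces $I(s)\ge2(L-s)$, whose integral over $(0,L)$ is $L^2$. This is the origin of the square root.

**Theorem 3.2 (Variance under a bounded intensity).** *As $V\to\infty$, the following hold.*

*(i) For every selection, and hence every process with intensity in $[c_1,c_2]$, and for every $f\in L^2(\nu)$,*
$$
\operatorname{Var}N(f)\ \ge\ e^{-(\bar\kappa+o(1))\sqrt V}\,\|f\|_2^2 .
$$

*(ii) There are a process on $\mathcal X$ with intensity in $[c_1,c_2]$ and a bounded $f\ne0$ such that*
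$$
\mathbb EN(f)^2\ \le\ CVe^{-\kappa\sqrt V}\,\|f\|_2^2 .
$$

*(iii) Call a function $f$ on $\mathcal X$ sign-symmetric if $f(t,\cdot)$ and $-f(t,\cdot)$ have the same distribution for every $t$. For such $f$ and $\nu=dx$, part (i) holds with $\kappa$ in place of $\bar\kappa$. The function in (ii) is sign-symmetric, so $\kappa$ is exact for this class.*

We now return to kernel estimation. The first relaxation moves the bounds to the background.

**Assumption 3.3 (Adaptive background and stable kernels).** *In (2), $\mu=\mu(x)$ is a known predictable function of the observed history, with values in $[c_1,c_2]$. For fixed $B>0$ and $0<\rho<1$, kernels belong to*
$$
\mathcal K=\Big\{k:\ 0\le k\le B,\ \ \sup_{x'}\int k(x',x)\,dx\le\rho\Big\}.
$$

Let $\gamma(V)$ be the largest constant such that $\Delta(k^*,k)\ge\gamma(V)\|k-k^*\|_2^2$ for all these backgrounds and kernels. Let $Q(V)$ be the smallest constant such that
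$$
\|\tilde k-k^*\|_2^2\ \le\ Q(V)\inf_{k\in\mathcal K'}\|k-k^*\|_2^2
$$
for every background, every $k^*\in\mathcal K$, every family $\mathcal K'\subset\mathcal K$ and every maximizer $\tilde k$ of $\mathbb E\ell[k]$ over $\mathcal K'$. These are the optimal constants in the analogues of Lemma E.1 and Theorem D.1 of Zhu et al. (2022).

**Theorem 3.4 (Identifiability and misspecification).** *Under Assumption 3.3, both $\log(1/\gamma(V))$ and $\log Q(V)$ lie between*
$$
(\kappa-o(1))\sqrt V\qquad\text{and}\qquad(\bar\kappa+o(1))\sqrt V .
$$
*The lower bounds hold already for rank-one kernels and a convex one-parameter family $\mathcal K'$.*

*Moreover, for large $V$ there are a background and two rank-one kernels in $\mathcal K$ with the following property. Given at most $cV^{-1}e^{\kappa\sqrt V}$ independent trajectories, every estimator has $L^2$ error at least $\min(B,\rho)/6$ with probability at least $1/4$ under one of the two kernels.*

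The second relaxation keeps a constant background and allows inhibition.

**Assumption 3.5 (Bounds with high probability).** *Fix $\mu\in(c_1,c_2)$, and let $\lambda[k](x)$ be $\mu+N(k(\cdot,x))$ clipped to $[c_1,c_2]$. The pair $(k^*,k)$ satisfies two conditions.*

*(a) Under $k^*$, with probability at least $1-e^{-A}$, neither intensity needs clipping on $\mathcal X$.*

*(b) $0<\|k-k^*\|_\infty\le V\|k-k^*\|_2$.*

Let $\gamma_A(V)$ be the infimum of $\Delta(k^*,k)/\|k-k^*\|_2^2$ over these pairs.

**Theorem 3.6 (Dependence on the failure probability).** *Under Assumption 3.5, for large $V$ and $12\log V\le A\le\sqrt V$,*
$$
e^{-CV/A}\ \le\ \gamma_A(V)\ \le\ e^{-cV/A}.
$$
*The upper bound is witnessed by rank-one kernels with $\|k-k^*\|_2=1$.*

*Remark 3.1 (How far (1) can be improved).* If the intensity bounds may fail with probability $V^{-12}$, the optimal constant is $e^{-\Theta(V/\log V)}$. Only a logarithm can then be gained in the exponent of (1). At failure probability $e^{-\sqrt V}$, the root-exponential rate reappears. Like (1), Theorem 3.6 is uniform in the size of the kernels.

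## 4 Extremal examples

Fix $\sigma:\mathcal M\to\{-1,1\}$ taking each value on half of the mark space.

**Adaptive background.** Define
$$
\omega(t)=e^{\sqrt{J(V-t)}},\qquad f(t,m)=\sigma(m)\omega(t),\qquad X_t=\sum_{t_i\le t}f(x_i). \tag{5}
$$
Use intensity $c_2$ where $\sigma(m)X_{t-}<0$, and $c_1$ elsewhere. This rule favors events that push the running sum toward zero. The weights decrease slowly enough for later events to cancel earlier ones with very high probability. Although the first weights have size $e^{\sqrt{JV}}$, the final sum has second moment $O(V)$.

**Constant background.** For $r$ of order $1/A$, take
$$
k^*(x',x)=-2r\,\sigma(m')\sigma(m)\,e^{r(t-t')},\qquad t'<t. \tag{6}
$$
The influence of each event grows exponentially, but it is offset by the events of opposite sign that it triggers. The intensity rarely needs clipping, although $\|k^*\|_2$ is exponentially large in $V/A$. A perturbation of unit norm in the direction of $k^*$ is then almost invisible.

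## 5 Discussions

Bounded feedback can conceal a stable influence kernel, but only to a root-exponential degree. Both examples rely on negative feedback. The first uses a history-dependent background, and the second uses a large signed kernel. We claim no such obstruction for a constant background with kernels bounded independently of $V$.

Two gaps remain. We have not found the exact coefficient in $[\kappa,\bar\kappa]$ for general statistics. For $A>\sqrt V$, monotonicity gives $\gamma_A(V)\ge e^{-C\sqrt V}$, but we have not determined the optimal order.

## A Proofs

Throughout the appendix, write $a=c_1$, $b=c_2$, $u_*=\log(b/a)$ and
$$
g(u)=b(1-e^{-u})-a(e^u-1)=(e^u-1)(be^{-u}-a).
$$
For $u>0$, this function is positive exactly on $(0,u_*)$. Since $g_{1/2}(u)=g(2u)/2$ and $g_p'\le g'$, we have
$$
\int_0^{u_*}g(u)\frac{du}u=2J,\qquad \bar g(u)\le (g(u))_+\le b\min(u,1). \tag{7}
$$

### A.1 Proof of Lemma 2.1

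The definitions and (7) give $J\le\bar J\le2J$.

On $[0,u_*]$ we have $g''\ge-(a+b)$, so $g(u)\ge(b-a)u-(a+b)u^2/2$. The positive root of this quadratic is at most $u_*$, because $g(u_*)=0$. Integrating against $du/u$ up to that root gives $2J\ge(b-a)^2/(a+b)$.

For $u\le u_*$, the inequalities $e^{u/p}\ge1+u/p$ and $e^{-u/q}\le1-u/(q+u)$ give
$$
g_p'(u)\le b-a-au\Big(\frac1p+\frac1{q+u}\Big)\le b-a-\frac{4au}{1+u_*}.
$$
Since $\bar g$ vanishes beyond $u_*$, it follows that $\bar g(u)\le\big((b-a)u-2au^2/(1+u_*)\big)_+$. Hence $\bar J\le(1+u_*)(b-a)^2/(4a)$. ∎

### A.2 Proof of Lemma 3.1

Set
$$
U=\frac{2b}a,\qquad K=\sup_{0<|v|\le U/\varepsilon}\frac{v^2e^v}{ve^v-e^v+1}<\infty .
$$
Fix $n\ge\max(U,16/b)$ so large that
$$
8\sqrt{K(2h/\varepsilon+1)}\le h\qquad\text{for all }h\ge bn/4. \tag{8}
$$
Define
$$
\Phi(s)=\int\min(e^s|f|,U)\,d\nu,\qquad 
\Psi(s)=\int_{e^s|f|\le U}e^s|f|\,d\nu,\qquad 
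W(s)=\int\bar g(e^s|f|)\,d\nu .
$$
The function $\Phi$ is non-decreasing, Lipschitz and at most $UV$, and $\Phi'=\Psi$ almost everywhere. By (7) and Fubini's theorem,
$$
W\le b\Phi,\qquad \int_{\mathbb R}W(s)\,ds=\bar J\,\nu(f\ne0)\le\bar JV. \tag{9}
$$

**Step 1: concentrated functions.** Suppose that $\Phi(2\log V)<n$. The set $D=\{|f|>U/V^2\}$ then has $\nu(D)\le n$, and $\int_Df^2d\nu\ge1-U^2V^{-3}\ge1/2$.

The event that $\Pi_b-\Pi_a$ has no point in $D$ is independent of $\Pi_a$ and has probability at least $e^{-(b-a)n}$. On this event $N(f1_D)=\Pi_a(f1_D)$, and the latter has variance at least $a/2$. Thus
$$
\mathbb E(N(f1_D)-z)^2\ge \tfrac a2\,e^{-(b-a)n}.
$$
Also, $|N(f1_{D^c})|\le UV^{-2}\Pi_b(\mathcal Y)$, which has $L^2$ norm $O(1/V)$. Hence $\mathbb EZ^2\ge c$ for large $V$.

**Step 2: exceptional scales.** From now on, suppose that $\Phi(2\log V)\ge n$. Let
$$
E=(0,2\log V)\cup\{s\ge2\log V:\ \Psi(s)>\Phi(s)/4\}.
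$$
Since $\int_{2\log V}^\infty\Psi/\Phi\le\log(UV/n)\le\log V$, the measure of $E$ is at most $6\log V$. By (9), it suffices to prove that
$$
I(s)\le(1+3\varepsilon)W(s)+bn\qquad\text{for }s\in(0,\infty)\setminus E. \tag{10}
$$
Fix such an $s$, and omit it from the notation. Put $u=\min(e^s|f|,U)$ and $S=\{e^s|f|>U\}$. Let $\mathcal Y_t=[t,V)\times\Xi$ and $S_t=S\cap\mathcal Y_t$.

**Step 3: two tilted sums.** Using only points in $\mathcal Y_t$, define
$$
Y^+=\Pi_a(u1_{f>0})-\Pi_b(u1_{f<0}),\qquad 
Y^-=\Pi_a(u1_{f<0})-\Pi_b(u1_{f>0}).
$$
Let $G^\pm$ be the event that $\Pi_b$ has no point in $S_t\cap\{\pm f<0\}$. Since $\Pi_a\le N\le\Pi_b$,
$$
\pm e^sN(f1_{\mathcal Y_t})\ge Y^\pm\qquad\text{on }G^\pm. \tag{11}
$$

Take $p\in[\varepsilon,1-\varepsilon]$ and $q=1-p$. Consider the two laws with densities proportional to $e^{Y^+/p}$ and $e^{Y^-/q}$. Let $y^\pm$ be the mean of $Y^\pm$ under its tilted law, and let $H^\pm\ge0$ be the relative entropy of that law with respect to $\mathbb P$. Put
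$$
F_t(p)=-p\log\mathbb Ee^{Y^+/p}-q\log\mathbb Ee^{Y^-/q}
=\int_{\mathcal Y_t}\big(g_p(u)1_{f>0}+g_q(u)1_{f<0}\big)\,d\nu .
$$
This function is concave in $p$, since the perspective of a convex function is convex. We have $H^+=y^+/p-\log\mathbb Ee^{Y^+/p}$, and likewise for $H^-$ with $q$. Therefore
$$
F_t'(p)=H^+-H^-,\qquad pH^++qH^-=y^++y^-+F_t(p). \tag{12}
$$
On $S$, the integrand of $F_t$ is at most $b-aU=-b$. Off $S$, it is at most $\bar g(e^s|f|)$. Hence
$$
F_t(p)\le W-b\nu(S_t). \tag{13}
$$

**Step 4: balancing the two entropies.** Let $p(t)$ maximize $F_t(p)-(p-\frac12)^2$ on $[\varepsilon,1-\varepsilon]$. This objective is jointly continuous and strictly concave in $p$, so $p(t)$ is unique and continuous in $t$. We use $p=p(t)$ from now on.

If $p$ is interior, then $|H^+-H^-|\le1$ by (12). If $p=\varepsilon$, then $H^+\le H^-$, and if $p=1-\varepsilon$, then $H^-\le H^+$. In each case,
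$$
\max(H^+,H^-)\le\frac{pH^++qH^-}{1-\varepsilon}+1. \tag{14}
$$

**Step 5: choosing the time.** The sum of the tilted means is
$$
y^++y^-=\int_{\mathcal Y_t}u\Big[(ae^{u/p}-be^{-u/q})1_{f>0}+(ae^{u/q}-be^{-u/p})1_{f<0}\Big]d\nu .
$$
It is continuous in $t$ and vanishes at $t=V$. Its integrand is at least $U(aU-b)=bu$ on $S$, and at least $-bu$ off $S$. At $t=0$, the sum is therefore at least $b(\Phi-2\Psi)\ge b\Phi/2$.

Put $h=\varepsilon W+bn/4$. By (9) and $\Phi\ge n$, we have $h\le b\Phi/2$. So there is a deterministic time $t$ at which $y^++y^-=h$, and we fix it. Equations (12)–(14) give
$$
H^\pm+b\nu(S_t)\le R:=\frac{h+W}{1-\varepsilon}+1. \tag{15}
$$
Since $W\le h/\varepsilon$, we have $R\le2h/\varepsilon+1$. Thus (8) gives $2\sqrt{KR}\le h/4$.

**Step 6: the tail bound.** The variable $Y^+/p$ is the sum of a function $v$, with $|v|\le U/\varepsilon$, over a Poisson process with some finite intensity measure $\zeta$. Tilting changes this measure to $e^v\zeta$. Hence $H^+=\int(ve^v-e^v+1)\,d\zeta$, and the tilted variance of $Y^+/p$ is $\int v^2e^v\,d\zeta\le KR$.

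By Chebyshev's inequality, the event $|Y^+-y^+|/p\le h/4$ has tilted probability at least $3/4$. The logarithm of the tilted density is $H^++(Y^+-y^+)/p$. Consequently,
$$
\mathbb P(Y^+\ge y^+-h/4)\ge\tfrac34e^{-H^+-h/4}.
$$

Deleting the points in $S_t\cap\{f<0\}$ can only increase $Y^+$, and the remaining points are independent of $G^+$. Also $\mathbb P(G^+)\ge e^{-b\nu(S_t)}$. The same reasoning applies to $Y^-$, so (15) gives
$$
\mathbb P\big(G^\pm\cap\{Y^\pm\ge y^\pm-h/4\}\big)\ge\tfrac34e^{-R-h/4}. \tag{16}
$$

Let $Z_0=e^s(N(f1_{\mathcal Y\setminus\mathcal Y_t})-z)$. Since $N$ is a selection, $Z_0$ is independent of the events in (16). The numbers $Z_0+y^+-h/4$ and $-Z_0+y^--h/4$ sum to $h/2\ge2$, so one of them is at least $1$. By (11), the corresponding event in (16) implies $e^s|Z|\ge1$. Conditioning on $Z_0$, we obtain
$$
I(s)\le R+\frac h4+1
\le\Big(\frac{1+\varepsilon}{1-\varepsilon}+\frac\varepsilon4\Big)W+\frac{19}{48}bn+2
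\le(1+3\varepsilon)W+bn .
$$
This proves (10). ∎

### A.3 Proof of Theorem 3.2

**Part (i).** Normalize $\|f\|_2=1$, take $z=\mathbb EN(f)$, and write $\mathbb EZ^2=e^{-2L}$. In the first alternative of Lemma 3.1 there is nothing to prove.

In the second, Chebyshev's inequality gives $I(s)\ge2(L-s)$. The function $(2(L-s)-C)_+$ is non-increasing. Its integral over $(0,\infty)\setminus E$ is therefore at least its integral over $(6\log V,\infty)$. By (4),
$$
(L-C/2-6\log V)_+^2\le(1+3\varepsilon)\bar JV .
$$
Since $\varepsilon$ is arbitrary, $2L\le(\bar\kappa+o(1))\sqrt V$.

**Part (ii).** Realize the first example of Section 4 as a selection. Suppose that $X_V>0$, and let $\tau$ be the last event time with $X_{\tau-}\le0$. The sum is positive from time $\tau$ onward. After $\tau$, the process therefore agrees with $\Pi_a$ on $\{\sigma=1\}$ and with $\Pi_b$ on $\{\sigma=-1\}$.

With $j=\lfloor\tau\rfloor$ and $j'=\min(j+1,V)$, it follows that $X_V\le T_j$, where
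$$
T_j=\omega(j)\big(1+\Pi_a([j,j')\times\mathcal M)\big)
+\Pi_a(\omega1_{\sigma=1,\,t\ge j'})-\Pi_b(\omega1_{\sigma=-1,\,t\ge j'}).
$$
Hence $(X_V)_+^2\le\sum_{0\le j<V}(T_j)_+^2$.

Fix $j$, and put $l=\log\omega(j)$ and $\theta=u_*e^{-l}$. The exponential formula for Poisson sums and the bound $g\le b$ give
$$
\mathbb Ee^{\theta T_j}\le C\exp\Big(-\frac12\int_j^Vg(\theta\omega(t))\,dt\Big).
$$
Substitute $v=l-\log\omega(t)$, so that $dt=2(l-v)\,dv/J$. Then
$$
\frac12\int_j^Vg(\theta\omega(t))\,dt
=\frac1J\int_0^lg(u_*e^{-v})(l-v)\,dv
\ge\frac1J\int_0^\infty g(u_*e^{-v})(l-v)\,dv\ge2l-C .
$$
The first inequality holds because the added integrand is non-positive. The second follows from (7).

Since $y_+^2\le e^y$ for all real $y$, we get $\mathbb E(T_j)_+^2\le C\theta^{-2}e^{-2l}\le C$. The negative part of $X_V$ is handled symmetrically. Therefore
$$
\mathbb EN(f)^2\le CV. \tag{17}
$$
Finally, $\|f\|_2^2\ge\omega(1)^2\ge\frac12\omega(0)^2=\frac12e^{\kappa\sqrt V}$ for large $V$.

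**Part (iii).** For sign-symmetric $f$ we have $F_t(p)=F_t(1-p)$. The unique maximizer in Step 4 of Section A.2 is thus $p(t)=1/2$. That proof then holds with $(g_{1/2})_+$ in place of $\bar g$ in the definition of $W$. This replaces $\bar J$ by $J$ in (4), and hence $\bar\kappa$ by $\kappa$ in part (i). ∎

### A.4 Proof of Theorem 3.4

**Step 1: clusters as marks.** Let each event $x'$ produce children according to a Poisson process with intensity $k^*(x',x)\,dx$. Let $P_y$ be the law of the cluster $\xi$ consisting of $y$ and all its descendants. Its size is dominated by the total progeny of a Galton–Watson process with Poisson$(\rho)$ offspring. Hence
$$
\mathbb E|\xi|\le(1-\rho)^{-1},\qquad \mathbb E|\xi|^2\le C,\qquad P_y(|\xi|=1)\ge e^{-\rho}.
$$

Use Section 2.2 with $\nu(dy,d\xi)=dy\,P_y(d\xi)$. Examine the points of $\Pi$ in time order. Keep $(y,\xi)$ if its height is at most $\mu(y)$, evaluated on those events of previously kept clusters that precede $y$. The kept points form a selection $N'$.

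Let $N$ be the union of the kept clusters. When events are revealed as they occur, new clusters start at rate $\mu$, and children of $x'$ arrive at rate $k^*(x',\cdot)$. The total rate is $\lambda[k^*]$, which depends only on the history of $N$. So $N$ has the required law. Moreover, $N(f)=N'(\hat f)$, where $\hat f(y,\xi)=\sum_{x'\in\xi}f(x')$.

**Step 2: lower bound on $\gamma$.** Let $\Omega_0$ be the event that no point of $\Pi$ has $|\xi|>bV/(1-\rho)$. By Markov's inequality, the expected number of such points is at most $1$. Hence $\mathbb P(\Omega_0)\ge e^{-1}$.

Conditionally on $\Omega_0$, the process $N'$ is a selection for the restriction $\nu_0$ of $\nu$ to the remaining clusters. Write $\mathbb E_0$ for the conditional expectation and $\|\hat f\|$ for the norm in $L^2(\nu_0)$. Singleton clusters give $\|\hat f\|^2\ge e^{-\rho}\|f\|_2^2$. Theorem 3.2(i) gives
$$
\mathbb E_0N(f)^2\ge e^{-(\bar\kappa+o(1))\sqrt V}\|\hat f\|^2 .
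$$

Let $n_b=\Pi_b(\mathcal Y)$, which is conditionally Poisson with mean at most $bV$. By Cauchy–Schwarz, $N(f)^2\le n_b\,\Pi_b(\hat f^2)$. The Mecke formula (Last and Penrose, 2017, Theorem 4.1) then gives, for large $V$,
$$
\mathbb E_0\big[N(f)^21_{n_b>V^2}\big]
\le b\|\hat f\|^2\,\mathbb E_0\big[(n_b+1)1_{n_b+1>V^2}\big]\le e^{-V}\|\hat f\|^2 .
$$

On $\Omega_0\cap\{n_b\le V^2\}$, both intensities in (3) are at most $CV^3$. Take $f=(k-k^*)(\cdot,x)$, subtract the last two bounds and integrate over $x$. This yields
$$
\gamma(V)\ge cV^{-3}\big(e^{-(\bar\kappa+o(1))\sqrt V}-e^{-V}\big)=e^{-(\bar\kappa+o(1))\sqrt V}.
$$

**Step 3: upper bound on $Q$.** The variable $\Lambda=b+BN(\mathcal X)$ bounds $\lambda[k^*]$. By Step 1, $N(\mathcal X)$ is at most the sum of $|\xi|$ over $\Pi_b$, so $\mathbb E\Lambda^2\le CV^2$. Splitting $N(f)$ into a martingale and its compensator gives
$$
\mathbb EN(f)^2\le2(\mathbb E\Lambda+V\,\mathbb E\Lambda^2)\|f\|_2^2\le CV^3\|f\|_2^2 .
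$$
By (3), every $k\in\mathcal K'$ therefore satisfies
$$
\gamma(V)\|\tilde k-k^*\|_2^2\le\Delta(k^*,\tilde k)\le\Delta(k^*,k)\le CV^3\|k-k^*\|_2^2 .
$$
Thus $Q(V)\le CV^3/\gamma(V)$.

**Step 4: upper bound on $\gamma$, and sample size.** Before time $V-2$, use the feedback rule of (5), with horizon $V-2$, as the background. Use background $a$ on the two remaining windows
$$
\mathcal X_1=[V-2,V-1)\times\mathcal M,\qquad \mathcal X_2=[V-1,V)\times\mathcal M .
$$
Let $w=f/\omega(0)$ before time $V-2$, and $w=0$ afterward. Then $|w|\le1$ and $\|w\|_2^2\ge1/2$. For $\beta=\min(B,\rho)/2$ and $\alpha,\delta\in[0,1]$, define
$$
k_{\alpha,\delta}(x',x)=\beta\big(|w(x')|+\alpha w(x')+\alpha\delta1_{\mathcal X_1}(x')\big)1_{\mathcal X_2}(x).
$$
These rank-one kernels belong to $\mathcal K$, and they have no effect before time $V-1$.

Take $k^*=k_{1,0}$ and $k_0=k_{0,0}$. By (3) and (17),
$$
\|k^*-k_0\|_2^2\ge\frac{\beta^2}2,\qquad 
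\Delta(k^*,k_0)\le\frac{\beta^2}{2a}\mathbb EN(w)^2\le\eta:=CVe^{-\kappa\sqrt V}.
$$
This proves the upper bound on $\gamma(V)$.

With at most $1/(2\eta)$ trajectories, Pinsker's inequality bounds the total variation distance between the two sample laws by $1/2$. The balls of radius $\beta/3$ around $k^*$ and $k_0$ are disjoint. Under one of the two laws, any estimator therefore misses the correct ball with probability at least $1/4$.

**Step 5: lower bound on $Q$.** Put $\delta=V\sqrt\eta$, which is at most $1$ for large $V$. Let $\mathcal K'=\{k_{\alpha,\delta}:0\le\alpha\le1\}$. This family contains $k_0$, and its distance from $k^*$ is at most $\beta\delta$. A maximizer $\tilde k=k_{\alpha,\delta}$ exists by continuity in $\alpha$, and it satisfies $\Delta(k^*,\tilde k)\le\eta$. On $\mathcal X_2$,
$$
\lambda[\tilde k]-\lambda[k^*]=\beta\big((\alpha-1)N(w)+\alpha\delta N(\mathcal X_1)\big).
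$$

With probability at least $1/2$, there are at most $2bV$ events before time $V-2$. Independently of that history, $N(\mathcal X_1)$ is Poisson with mean $a$. For one of its values $0$ and $1$, the displayed difference has modulus at least $\beta\alpha\delta/2$. On the resulting event, both intensities are at most $CV$. So (3) gives
$$
\eta\ge\Delta(k^*,\tilde k)\ge c\alpha^2\delta^2/V=c\alpha^2V\eta .
$$
Hence $\alpha\le1/2$ for large $V$, and $\|\tilde k-k^*\|_2^2\ge\beta^2(1-\alpha)^2\|w\|_2^2\ge\beta^2/8$. We conclude that
$$
Q(V)\ge\frac1{8\delta^2}\ge cV^{-3}e^{\kappa\sqrt V}.\qquad∎
$$

### A.5 Proof of Theorem 3.6

**Lower bound.** Write $\delta k=k-k^*$, and let $G$ be the event in Assumption 3.5(a). The points $x$ with $\|\delta k(\cdot,x)\|_2^2\ge\|\delta k\|_2^2/(2V)$ account for at least half of $\|\delta k\|_2^2$. For such an $x$, put
$$
f=\delta k(\cdot,x)/\|\delta k(\cdot,x)\|_2,\qquad Z=N(f).
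$$
Assumption 3.5(b) gives $\|f\|_\infty^2\le2V^3$. By (3), it suffices to show that $\mathbb E[Z^21_G]\ge e^{-CV/A}$. The clipped process is a selection, so we apply Lemma 3.1 with $\varepsilon=1/4$.

Suppose first that $\mathbb EZ^2\ge c$. Since $A\ge12\log V$,
$$
\mathbb E[Z^21_{G^c}]\le2V^3\big(\mathbb E\,\Pi_b(\mathcal X)^4\big)^{1/2}e^{-A/2}\le C/V .
$$
Thus $\mathbb E[Z^21_G]\ge c/2$ for large $V$.

Suppose instead that (4) holds. For large $V$, its constant $C$ is at most $A/4$, and its right side is less than $2\bar JV$. The set of $s>0$ outside $E$ with $I(s)>A/2$ therefore has measure at most $8\bar JV/A$. So some $s\le6\log V+8\bar JV/A+1$ has $I(s)\le A/2$. For this $s$,
$$
\mathbb E[Z^21_G]\ge e^{-2s}(e^{-A/2}-e^{-A})\ge e^{-CV/A},
$$
because $\log V\le A\le V/A$.

**Upper bound.** Use the kernel (6) with
$$
d_0=\min(\mu-a,b-\mu),\qquad \theta=\frac{d_0}{8\mu},\qquad r=\frac{\mu\theta^2}{2A}.
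$$
Restricting to $t'<1$ and $t\ge V-1$ gives $\|k^*\|_2\ge2re^{r(V-2)}$. Since $r\ge c/\sqrt V$, this is at least $e^{rV/2}$ for large $V$. Also $\|k^*\|_\infty\le2re^{rV}\le e^{2r}\|k^*\|_2$. Put
$$
\eta=1/\|k^*\|_2\le1,\qquad k=(1+\eta)k^* .
$$
Then $\|k-k^*\|_2=1$, and Assumption 3.5(b) holds.

To check (a), let $Y_t=\sum_{t_i\le t}\sigma(m_i)e^{r(t-t_i)}$. The unclipped true intensity is $\mu-2r\sigma(m)Y_{t-}$. Neither intensity needs clipping up to the first time $\tau$ at which $|Y_t|\ge d_0/(4r)=4A/\theta$.

Before $\tau$, the process $Y$ has drift $rY$ and makes jumps $\pm1$ at rates $\mu/2\mp rY$. Its generator, applied to $\cosh(\theta y)$, equals
$$
\mu(\cosh\theta-1)\cosh(\theta y)+r(\theta-2\sinh\theta)\,y\sinh(\theta y).
$$
Put $v=\theta|y|$. We have $\cosh\theta-1\le\theta^2$, $\sinh\theta\ge\theta$ and $v\sinh v\ge(v-1)\cosh v$. The last display is therefore at most
$$
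r(2A+1-v)\cosh v\le Ce^{2A}.
$$
Dynkin's formula gives $\cosh(4A)\,\mathbb P(\tau<V)\le1+CVe^{2A}$. Hence $\mathbb P(\tau<V)\le CVe^{-2A}\le e^{-A}$ for large $V$, which proves (a).

Finally, for every real $z$, the clipped values of $\mu+z$ and $\mu+(1+\eta)z$ differ by at most $\eta(b-a)$. Indeed, they coincide if $|z|\ge b-a$, and clipping is $1$-Lipschitz. By (3),
$$
\Delta(k^*,k)\le\frac{V\eta^2(b-a)^2}{2a}\le CVe^{-rV}\le e^{-cV/A}.\qquad∎
$$
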